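# Mixing Correlated Measurements into an Exactly Gaussian Sensing Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix sensing problem can be preconditioned by replacing its measurements with linear combinations of them. We ask when such mixing can produce an operator whose distribution is i.i.d. Gaussian. For $m$ independent Gaussian sensing matrices with an arbitrary covariance $\Sigma$ on $\mathbb R^N$, $N=n^2$, the answer is governed by
$$\Delta=N-\frac{(\operatorname{tr}\Sigma^{-1/2})^2}{\operatorname{tr}\Sigma^{-1}}.$$
If $m$ is below $\Delta$, every mixing fails. If $m$ is slightly above $\Delta$, a polynomial-time mixing returns $k$ measurements that are i.i.d. Gaussian up to total variation $e^{-k}$, with $k$ optimal up to a constant factor. We then find the limit of the smallest Restricted Isometry Property (RIP) constant attainable by mixing, for operators with a variance profile or a Kronecker covariance, and attain it by one matrix inversion. Orthonormalizing the sensing matrices can be far from optimal. In one example it leaves a spurious local minimum up to $0.222\,n^2$ measurements, whereas our mixing removes all of them with $0.0052\,n^2$.

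## 1 Introduction

Let $\mathcal A(M)=[\langle A_1,M\rangle,\dots,\langle A_m,M\rangle]^\top$, where $A_i\in\mathbb R^{n\times n}$. Matrix sensing seeks a rank-$r$ matrix $M^*\succeq0$ from $b=\mathcal A(M^*)$, often by local search on
$$\min_{X\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal A(XX^\top)-b\|^2.\tag{1}$$
Put $N=n^2$, and let $\mathbf A\in\mathbb R^{m\times N}$ have rows $\operatorname{vec}(A_i)^\top$.

**Definition 1.1** (RIP). Let $\mathcal S_s\subset\mathbb R^N$ consist of the vectorized matrices of rank at most $s$ and Frobenius norm one. The RIP constant is $\delta_s(\mathcal A)=\sup_{x\in\mathcal S_s}\big|\|\mathbf Ax\|^2-1\big|$.

If $\delta_{2r}<1/2$, then (1) has no spurious local minima, and the constant $1/2$ is sharp (Zhang et al., 2019; Zhang, 2021). A normalized i.i.d. Gaussian operator meets this condition with $O(nr)$ measurements (Candès & Plan, 2011). An operator with correlated entries or unequal variances may never meet it.

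Chen & Lavaei study the situation in which the sensors cannot be changed but their outputs can be combined. They orthonormalize the rows of $\mathbf A$ by a singular value decomposition (SVD), argue that the result behaves like a perturbed Gaussian operator, and observe smaller empirical RIP constants. We consider all operations of this kind.

**Definition 1.2** (Mixing). A mixing replaces $(\mathbf A,b)$ by $(P\mathbf A,Pb)$. The matrix $P\in\mathbb R^{k\times m}$ may depend on $\mathbf A$, on its distribution, and on independent randomness.

Can a mixing make the operator *exactly* Gaussian, and what is the best RIP constant that a mixing can reach? Both questions are trivial when $\mathbf A$ has rank $N$. We answer them for $m<N$ in the model $\mathbf A=G\Sigma^{1/2}$, where $G$ has i.i.d. entries and $\Sigma\succ0$. Right multiplication by $\Sigma^{-1/2}$ is not an option, since that change of variables generally destroys the rank of the unknown.

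In sparse regression, the SVD step is the Puffer transformation of Jia & Rohe (2015). Nouraie & Muller (2026) compare left and right decorrelation for overdetermined designs. Cahill et al. (2016) show that the null space property does not imply RIP, even after row operations. Lee et al. (2013) handle anisotropy by changing the recovery algorithm. None of these works identifies the best mixing of an underdetermined operator.

The closest mathematical precedent is projection pursuit. Montanari & Zhou (2022) use Gordon's inequality to bound the Wasserstein distance from normality of a projection of Gaussian data, and our lower bound adapts that argument. Montanari & Zhou (2024) construct exceptional projections by message passing. Their results concern a fixed number of projections and the limiting empirical distribution of the coordinates. We control the joint law of all $kN$ entries in total variation, with $k$ as large as a constant multiple of $m$. To our knowledge, neither this simulation result nor the optimal RIP constant was known.

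Section 2 gives an example. Section 3 determines the cost of Gaussianization, and Section 4 treats the RIP constant and the landscape. Proofs are in the appendices.

**Definitions and Notations.** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. We write $d_{\rm TV}$ for total variation distance and $x_+=\max(x,0)$. The constant $C$ is absolute in nonasymptotic statements. "With high probability" means with probability tending to one, and $o_P$ refers to convergence in probability. Algorithms use exact real arithmetic.

## 2 Illustrative Example

Divide $n$ nodes into two equal areas. Let each sensing matrix have independent centered Gaussian entries, with variance $4$ within an area and variance $1$ between areas. Take $r=1$ and $m/n^2\to\gamma\in(0,1)$. By Theorem 3.1 and Proposition 4.5, the following statements hold with high probability.

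| Mixing | Outcome |
|---|---|
| None | A spurious local minimum for every $\gamma$ |
| SVD orthonormalization | A spurious local minimum if $\gamma<2/9\approx0.222$ |
| Formula (6) below | No spurious local minima if $\gamma>(2-\sqrt3)^2/14\approx0.0051$ |
| Algorithm 1 below | An i.i.d. Gaussian operator with order $n^2$ rows if $\gamma>1/10$ |

The first two lines refer to one fixed ground truth, and the third holds for all rank-one ground truths. Thus, for $1/10<\gamma<2/9$, the span of the sensing matrices contains an i.i.d. Gaussian operator, although every orthonormal basis of that span gives a bad landscape.

## 3 Exact Gaussianization

In this section $G$ is standard Gaussian. We allow any target covariance $H\succ0$. Define
$$R=\Sigma^{-1/2}H\Sigma^{-1/2},\qquad \alpha=\frac{\operatorname{tr}R^{1/2}}{\operatorname{tr}R},\qquad T=\alpha R^{1/2},\qquad\Lambda=\|T\|,$$
$$\Delta=\Delta(\Sigma,H)=\|T-I\|_F^2=N-\frac{(\operatorname{tr}R^{1/2})^2}{\operatorname{tr}R}.\tag{2}$$
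The scale $\alpha$ minimizes $\|\alpha R^{1/2}-I\|_F$. Hence $\Delta$ is the squared 2-Wasserstein distance from the source law to the nearest multiple of the target law, in coordinates that make the source isotropic. We have
$$\operatorname{tr}T^2=\operatorname{tr}T=N-\Delta,\qquad \Lambda\ge1.\tag{3}$$

### 3.1 The Number of Measurements

**Theorem 3.1.** *Let $0<\eta<1$, and suppose that*
$$N\ge m\ge\max\Big\{\frac{\Delta}{(1-\eta)^2},\ C\eta^{-6}\Lambda^2k\Big\}.$$
*Algorithm 1 returns $P\in\mathbb R^{k\times m}$ with $PP^\top=I$. On the same probability space there is a matrix $Y$ with i.i.d. $\mathcal N(0,\alpha^2H)$ rows such that $\mathbf P(P\mathbf A\ne Y)\le e^{-k}$.*

The proof is in Appendix A. For the converse, put
$$p(\Delta,m)=2\exp\big(-(\sqrt\Delta-\sqrt m-1)_+^2/4\big).$$

**Theorem 3.2.** *Let $Y$ have $k$ i.i.d. $\mathcal N(0,\alpha^2H)$ rows. Every mixing satisfies*
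$$d_{\rm TV}(P\mathbf A,Y)\ge1-e^{-k/60}-p(\Delta,m).$$
*If $k\ge100$ and $m\le\min\{N,\Lambda^2k\}/400$, then also $d_{\rm TV}(P\mathbf A,Y)\ge0.7$.*

**Corollary 3.3.** *For $100\le k\le N$, let $m_\star(k)$ be the least $m$ for which some mixing has $d_{\rm TV}(P\mathbf A,Y)\le1/2$. For all $\Sigma,H\succ0$,*
$$C^{-1}\min\{N,\Delta+\Lambda^2k\}\le m_\star(k)\le C\min\{N,\Delta+\Lambda^2k\}.$$
*If $\Lambda^2k=o(\Delta)$, then $m_\star(k)=(1+o(1))\Delta$.*

Both statements are proved in Appendix B.

*Remark 3.4.* Gaussianization has a fixed cost of $\Delta$ measurements and a further cost of order $\Lambda^2$ per output. No bound on the condition number of $\Sigma$ is needed. The matrix $P$ does not use $b$ and has orthonormal rows, so independent $\mathcal N(0,\sigma^2)$ noise keeps its law. With $H=I$, every guarantee for i.i.d. Gaussian sensing therefore transfers to the mixed problem, including guarantees that do not follow from RIP.

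### 3.2 Gaussianization Algorithm

We build orthonormal combinations of the rows of $G$, each equal to a fresh Gaussian vector plus a prescribed function of earlier ones. Averaging combinations of the form $g_j+Ug_{j-k}$ multiplies all but one of the Gaussian vectors by $I+U$. Roughly, the prescribed term can be produced when its squared length, about $\|U\|_F^2$, is below $m$.

The recursion resembles the first stage of the algorithm of Montanari & Zhou (2024), and its analysis uses Gaussian conditioning as in Bolthausen (2014). The additional step is to replace every previously exposed coordinate by fresh randomness. This makes the output law exact.

Set $J=\lceil100\eta^{-4}\rceil$, $\tau=J^{-1/2}$ and $q=kJ$. In an eigenbasis, write $T=\operatorname{diag}(T_0,T_1)$, where $T_0$ contains the eigenvalues below $\tau$. Split $G=\mathbf A\Sigma^{-1/2}$ accordingly as $[G_0,G_1]$, and let
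$$U=\Big(\frac{T_1^2-\tau^2I}{1-\tau^2}\Big)^{1/2}-I.$$

**Algorithm 1** (Gaussianization by mixing)

1. Independently draw a standard Gaussian $\Xi\in\mathbb R^{q\times q}$ and $h_1,\dots,h_q\sim\mathcal N(0,T_0^2)$.
2. For $j=1,\dots,q$:
   - Put $f_j=Ug_{j-k}$, with $f_j=0$ if $j\le k$.
   - Choose a unit vector $\phi_j\perp\phi_1,\dots,\phi_{j-1}$ such that $f_j\in\operatorname{span}(\phi_1,\dots,\phi_j)$.
   - Choose a unit vector $w_j\perp w_1,\dots,w_{j-1}$ in $\mathbb R^m$ such that
   $$G_0^\top w_j=h_j,\qquad w_j^\top G_1\phi_i=\Xi_{ji}+f_j^\top\phi_i\quad(i\le j).\tag{4}$$
   If none exists, the round *fails* and (4) is dropped.
   - Put $g_j=\big(I-\sum_{i\le j}\phi_i\phi_i^\top\big)G_1^\top w_j+\sum_{i\le j}\Xi_{ji}\phi_i$.
3. Return the matrix $P$ with rows $J^{-1/2}\sum_{t=0}^{J-1}w_{a+tk}^\top$, $a=1,\dots,k$.

All choices follow fixed rules that depend only on the stated constraints. To find $w_j$, compute the minimum-norm solution of the linear constraints and add a null vector of suitable length. The running time is polynomial.

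## 4 Optimal Preconditioning

### 4.1 Arbitrary Covariance

A prescribed RIP constant can cost much less than full Gaussianization. For $0\le\delta<1$, define
$$\Delta_{s,\delta}=\min\big\{\Delta(\Sigma,H):\ H\succ0,\ |x^\top Hx-1|\le\delta\ \text{ for all }x\in\mathcal S_s\big\}.$$
The minimum is attained, and in this section $T$ and $\Lambda$ refer to a minimizer. Let $t_{c,\delta}(\lambda)$ be the point nearest to $1$ in the interval
$$\big[c\sqrt{(1-\delta)/\lambda},\ c\sqrt{(1+\delta)/\lambda}\,\big].$$

**Theorem 4.1.** *Let $G$ be standard Gaussian and $\epsilon,\eta\in(0,1)$.*

*(a) With probability at least $1-p(\Delta_{s,\delta},m)$, every matrix $P$ has $\delta_s(P\mathcal A)>\delta$.*

*(b) If $m\ge\max\{\Delta_{s,\delta}/(1-\eta)^2,\ C\eta^{-6}\epsilon^{-2}\Lambda^2ns\}$, then some mixing has $\delta_s(P\mathcal A)\le\delta+\epsilon$ with probability at least $1-3e^{-ns}$.*

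*(c) Suppose that $\Sigma$ has an orthonormal eigenbasis of matrices of rank at most $s$, with eigenvalues $\lambda_i$. Then*
$$\Delta_{s,\delta}=\min_{c>0}\sum_{i=1}^N\big(t_{c,\delta}(\lambda_i)-1\big)^2.$$
*One can take $T=t_{c,\delta}(\Sigma)$ at a minimizing $c$, and then $\Lambda^2\le\lambda_{\max}/\lambda_{\min}$.*

The proof is in Appendix C. Part (c) covers independent entries with any variance profile and Kronecker covariances $\Sigma_1\otimes\Sigma_2$. For $s\ge2$ it also covers stationary fields on the discrete torus.

### 4.2 A Closed-Form Preconditioner

When $m$ is proportional to $N$, a deterministic formula is optimal, and the entries need not be Gaussian.

**Assumption 4.2.** As $n\to\infty$, we have $m/N\to\gamma\in(0,1)$ and $s=o(n)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution converges to $\mu$. One of the following holds:

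- (i) $\Sigma$ is diagonal, and the entries of $G$ are i.i.d. with a fixed symmetric sub-Gaussian law of variance one.
- (ii) $\Sigma$ is as in Theorem 4.1(c), and $G$ is standard Gaussian.

Define
$$\gamma_\star(\delta)=\min_{c>0}\int\big(t_{c,\delta}(\lambda)-1\big)^2\,d\mu(\lambda),\qquad\delta_\star=\inf\{\delta\in[0,1):\gamma_\star(\delta)\le\gamma\}.\tag{5}$$

**Theorem 4.3.** *Under Assumption 4.2, $\inf_P\delta_s(P\mathcal A)\to\delta_\star$ in probability. For every fixed $\delta\in(\delta_\star,1)$, with $T=t_{c,\delta}(\Sigma)$ as above, the matrix*
$$P=\Big[(m-\Delta_{s,\delta})I+\mathbf A\Sigma^{-1}(T^{-1}-I)\mathbf A^\top\Big]^{-1}\tag{6}$$
*is positive definite with bounded condition number, with high probability. A scalar multiple of it gives $\delta_s(P\mathcal A)\le\delta+o_P(1)$. In case (i) with $\gamma_\star(\delta)>0$, this remains true if the variances are replaced by the mean squares of the columns of $\mathbf A$.*

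The proof is in Appendix D.

*Remark 4.4.* For diagonal $\Sigma$, computing (6) takes $O(m^2n^2)$ operations, the same order as the SVD. The best RIP constant does not depend on the law of the standardized entries, which agrees with the experiments of Chen & Lavaei. It does depend on the variance profile.

### 4.3 Comparison with Orthonormalization

**Proposition 4.5.** *In the model of Section 2, replace the variance $4$ by any $L>3$. The following hold with high probability.*

*(a) If $\gamma>\dfrac{(\sqrt L-\sqrt3)^2}{2(L+3)}$, then for a suitable $\delta<1/2$ the problem mixed by (6) has no spurious local minimum for any rank-one $M^*\succeq0$.*

*(b) Let $M^*=(e_1+e_n)(e_1+e_n)^\top$, with nodes $1$ and $n$ in different areas. The original problem has a spurious local minimum. So does the orthonormalized problem if $\gamma<\dfrac{2(L-3)}{3(L-1)}$.*

The proof is in Appendix E. The ratio of the two thresholds tends to infinity as $L\downarrow3$.

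## 5 Conclusion

Mixing can turn any nondegenerate Gaussian sensing model into any other, at a fixed cost equal to a squared Wasserstein distance. Minimizing that cost over target covariances gives the best RIP constant under Assumption 4.2, and one matrix inversion attains it.

Our lower bounds concern the law and the RIP constant of the mixed operator. They do not exclude recovery from fewer measurements by other means. Algorithm 1 requires knowledge of $\Sigma$, and the leading constant of $m_\star(k)$ remains open when $\Lambda^2k$ is comparable to $\Delta$.

## A Proof of Theorem 3.1

**Step 1: parameters.** Let $d$ be the size of $T_0$. For an eigenvalue $t$ of $T_1$, the corresponding eigenvalue $\sigma$ of $I+U$ satisfies
$$\sigma^2-1=\frac{t^2-1}{1-\tau^2},\qquad \sigma\ge t-\tau\ge0.$$
Hence $(t+1)/(\sigma+1)\le1+\tau$ and $|\sigma-1|\le|t-1|/(1-\tau)$. Each eigenvalue of $T_0$ contributes at least $(1-\tau)^2$ to $\Delta$. Since $\tau\le\eta^2/10$,
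$$d+\|U\|_F^2\le\frac{\Delta}{(1-\tau)^2}\le(1-\eta/2)^2m,\qquad\|U\|\le2\Lambda.$$
Taking $C=2^{17}$ in the theorem, we obtain
$$\sqrt m-\sqrt d\ge\frac{\eta\sqrt m}2,\qquad\sqrt{m-d}-\|U\|_F\ge\frac{\eta\sqrt m}2,\qquad\Lambda\sqrt q\le\frac{\eta\sqrt m}{36}.\tag{7}$$
The middle inequality uses the triangle inequality for $(\sqrt d,\sqrt{m-d})$ and $(\sqrt d,\|U\|_F)$. In particular $N-d\ge m-d\ge2q$, so there is room for all the vectors $\phi_j$ and $w_j$.

**Step 2: independence.** Define
$$v_j=\Big(I-\sum_{i<j}w_iw_i^\top\Big)G_1\phi_j+\sum_{i<j}\Xi_{ij}w_i.$$
We claim that $v_1,g_1,\dots,v_q,g_q$ are independent standard Gaussian vectors, independent of $G_0$ and the $h_j$. This holds unconditionally, with failed rounds included.

Let $\mathcal F_j$ be generated by $G_0$, all the $h_i$, the leading $j\times j$ block of $\Xi$, and the vectors $G_1\phi_i$ and $G_1^\top w_i$ for $i\le j$. Suppose inductively that, given $\mathcal F_{j-1}$, the compression of $G_1$ to the orthogonal complements of the earlier $w_i$ and $\phi_i$ is standard Gaussian and independent of the unused entries of $\Xi$.

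The vector $\phi_j$ is $\mathcal F_{j-1}$-measurable. The first term of $v_j$ exposes one column of the compression. The second term supplies unused Gaussian variables in the complementary directions. Thus $v_j$ is conditionally standard Gaussian.

Next expose the unused entries $\Xi_{j1},\dots,\Xi_{jj}$, after which $w_j$ is determined. The first term of $g_j$ exposes one row of the remaining compression. It is standard Gaussian on $\{\phi_1,\dots,\phi_j\}^\perp$, whatever the exposed values are. Thus $g_j$ is standard Gaussian given $\mathcal F_{j-1}$ and $v_j$. The unexposed compression is still standard Gaussian, which completes the induction.

**Step 3: the output law.** If round $j$ succeeds, then (4) and $f_j\in\operatorname{span}(\phi_1,\dots,\phi_j)$ give $G_1^\top w_j=g_j+f_j$. If all rounds succeed, row $a$ of $PG$ is therefore
$$J^{-1/2}\Big(\sum_{t=0}^{J-1}h_{a+tk},\ \ g_{a+(J-1)k}+(I+U)\sum_{t=0}^{J-2}g_{a+tk}\Big).$$
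These $k$ expressions are defined on the whole probability space. By Step 2 they are independent centered Gaussian vectors with covariance
$$\operatorname{diag}\big(T_0^2,\ \tau^2I+(1-\tau^2)(I+U)^2\big)=T^2.$$
Multiplying them by $\Sigma^{1/2}$ defines $Y$, since $\Sigma^{1/2}T^2\Sigma^{1/2}=\alpha^2H$.

**Step 4: a sufficient condition for success.** Let $V$ and $\Phi$ have columns $v_j$ and $\phi_j$. Let $Y_0$ and $F$ have rows $h_j^\top$ and $f_j^\top$, and put $Z=\Xi+F\Phi$. We show that no round fails if
$$\|Y_0x+Zy\|<\|G_0x+Vy\|\qquad\text{for all }(x,y)\ne0.\tag{8}$$

For a vector $w_j$ orthogonal to its predecessors, (4) says that $G_0^\top w_j=h_j$ and $w_j^\top v_l=Z_{jl}$ for $l\le j$. For $i<l$ we always have $w_i^\top v_l=\Xi_{il}=Z_{il}$, because $f_i\perp\phi_l$.

Suppose that the rounds before $j$ succeeded. By (8), we can write $[G_0,v_1,\dots,v_j]=OK$, where $O$ has orthonormal columns and $K$ is invertible. Multiply the leading $j\times(d+j)$ block of $[Y_0,Z]$ on the right by $K^{-1}$. Call the result $M$, with rows $m_i^\top$. Then (8) gives $\|M\|<1$.

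By the preceding identities, $w_i=Om_i+w_i'$ for $i<j$, with $w_i'\perp\operatorname{range}O$. The Gram matrix of these $w_i'$ is the leading block of $I-MM^\top\succ0$. The complement of $\operatorname{range}O$ has dimension $m-d-j\ge j$. One Cholesky step therefore gives $w_j'$ in that complement for which the full Gram matrix is $I-MM^\top$. The vector $Om_j+w_j'$ meets all requirements of round $j$.

**Step 5: the probability of (8).** For a standard Gaussian $a\times a'$ matrix $\Gamma$ and a fixed matrix $W$, each of the standard bounds
$$\|\Gamma W\|\le\|W\|_F+(\sqrt a+t)\|W\|,\qquad\sigma_{\min}(\Gamma)\ge\sqrt a-\sqrt{a'}-t$$
fails with probability at most $e^{-t^2/2}$. Take $t=\sqrt q$, and let $\Pi_0$ project onto $(\operatorname{range}G_0)^\perp$. By Step 2 and (7), outside an event of probability $5e^{-q/2}\le e^{-k}$,
$$\|Y_0\|\le\tau(\sqrt d+2\sqrt q)\le\tau\sqrt m,\qquad\sigma_{\min}[G_0,V]\ge\sqrt m-\sqrt d-2\sqrt q\ge\tfrac49\eta\sqrt m,$$
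$$\|\Xi\|\le3\sqrt q,\qquad\|F\|\le\|U\|_F+4\Lambda\sqrt q,\qquad\sigma_{\min}(\Pi_0V)\ge\rho:=\sqrt{m-d}-2\sqrt q.$$
Using (7) again, $\|Z\|\le\rho-\eta\sqrt m/4\le(1-\eta/4)\rho$. Since $\|G_0x+Vy\|\ge\|\Pi_0Vy\|\ge\rho\|y\|$, we get
$$\|Y_0x+Zy\|\le\Big(\frac{9\tau}{4\eta}+1-\frac\eta4\Big)\|G_0x+Vy\|.$$
The factor is below one because $\tau\le\eta^2/10$. This proves (8). ∎

## B Proofs of Theorem 3.2 and Corollary 3.3

**Lemma B.1.** *Let $G$ be standard Gaussian, let $D\prec I$ be symmetric, and suppose that $\Delta'=z-\operatorname{tr}[D(I-D)^{-1}]\ge0$. Then*
$$\mathbf P\big(\lambda_{\max}(GDG^\top)\ge z\big)\le p(\Delta',m).$$

*Proof.* We may assume that $\mathcal C=\{y:y^\top Dy\ge z\}$ is nonempty. Let $g\in\mathbb R^N$, $h\in\mathbb R^m$ and $\xi\in\mathbb R$ be standard Gaussian, independent of each other and of $G$. For unit vectors $w,u$, compare the processes $w^\top Gu+\xi$ and $g^\top u+h^\top w$. Their covariances differ by $(1-w^\top w')(1-u^\top u')$, which is nonnegative and vanishes when $w=w'$.

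Subtract $y^\top u$ from both processes, maximize over $u$, and minimize over $w$ and $y\in\mathcal C$. The min–max comparison theorem of Gordon (1985), applied on finite subsets and passed to the limit, shows that
$$\min_{\|w\|=1}\operatorname{dist}(G^\top w,\mathcal C)+\xi\quad\text{stochastically dominates}\quad\operatorname{dist}(g,\mathcal C)-\|h\|.$$
The minimum is zero on the event in question. The probability of that event is thus at most $2\mathbf P(\operatorname{dist}(g,\mathcal C)\le\|h\|)$.

For $y\in\mathcal C$,
$$\|g-y\|^2\ge\|g-y\|^2-y^\top Dy+z\ge z+\|g\|^2-g^\top(I-D)^{-1}g.$$
Hence $\mathbf E\operatorname{dist}(g,\mathcal C)^2\ge\Delta'$. The distance is 1-Lipschitz, so its variance is at most one and its mean is at least $\sqrt{\Delta'}-1$. Gaussian concentration for the $\sqrt2$-Lipschitz function $\operatorname{dist}(g,\mathcal C)-\|h\|$ finishes the proof. ∎

*Proof of Theorem 3.2.* Multiply on the right by $\Sigma^{-1/2}$. We then compare $PG$ with $G'T$, where $G'\in\mathbb R^{k\times N}$ is standard Gaussian.

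Put $D=I-T^{-1}$. By (3) and Lemma B.1, $GDG^\top\prec0$ with probability at least $1-p(\Delta,m)$. In that case every nonzero row $y$ of $PG$ has $y^\top Dy<0$.

For a row $y=Tg$ of the target, the variable $Q=y^\top Dy=g^\top(T^2-T)g$ has mean zero by (3). A centered Gaussian quadratic form satisfies $\mathbf EQ^4\le15(\mathbf EQ^2)^2$. Hölder's inequality gives $\mathbf EQ_+=\frac12\mathbf E|Q|\ge(\mathbf EQ^2/60)^{1/2}$. By Cauchy–Schwarz, $\mathbf P(Q\ge0)\ge1/60$, which also holds if $Q\equiv0$. So with probability at least $1-e^{-k/60}$, some nonzero target row has $y^\top Dy\ge0$. This proves the first bound.

For the second bound, let $u$ be a unit top eigenvector of $T$. Let $\ell(M)$ be the squared norm of the projection of $u$ onto the row space of $M$. Then $\ell(PG)\le\ell(G)$ and $\mathbf E\ell(G)=m/N$.

With $\xi=G'u$, the row space of $G'T$ contains
$$TG'^\top\xi/\|\xi\|=\Lambda\|\xi\|u+v,\qquad v\perp u,\qquad\mathbf E\|v\|^2\le\operatorname{tr}T^2\le N.$$
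With probability at least $0.8$, both $\|\xi\|^2\ge k/2$ and $\|v\|^2\le10N$. On that event,
$$\ell(G'T)\ge\frac{\Lambda^2\|\xi\|^2}{\Lambda^2\|\xi\|^2+\|v\|^2}\ge\frac{\min\{N,\Lambda^2k\}}{40N}.$$
By Markov's inequality, $\ell(PG)$ reaches this level with probability at most $0.1$. ∎

*Proof of Corollary 3.3.* Since $e^{-5/3}+2e^{-9/4}<1/2$, Theorem 3.2 gives $\sqrt{m_\star}>\sqrt\Delta-4$, and hence $\Delta\le25m_\star$. It also gives $m_\star>\min\{N,\Lambda^2k\}/400$. When $m=N$, the matrix $\mathbf A$ is invertible and any target can be produced. Theorem 3.1 supplies the other upper bounds, with $\eta=1/2$ for the first claim and $\eta\to0$ slowly for the second. ∎

## C Proof of Theorem 4.1

Let $\mathcal K$ be the set of $R\succeq0$ for which there is an $a\ge0$ with
$$a(1-\delta)\le x^\top\Sigma^{1/2}R\Sigma^{1/2}x\le a(1+\delta)\qquad(x\in\mathcal S_s).$$
This is a closed convex cone containing $\Sigma^{-1}$. The continuous, coercive function
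$$\varphi(R)=\|R^{1/2}-I\|_F^2=\operatorname{tr}R-2\operatorname{tr}R^{1/2}+N$$
has a minimizer $T^2$ on $\mathcal K$. It is nonsingular: adding $\epsilon\Sigma^{-1}$ to a singular $R$ raises $\operatorname{tr}R^{1/2}$ by at least a multiple of $\sqrt\epsilon$, but raises $\operatorname{tr}R$ by only $O(\epsilon)$. Thus $\min_{\mathcal K}\varphi=\Delta_{s,\delta}$. The gradient at $T^2$ is $D=I-T^{-1}$, and optimality on a cone gives
$$\operatorname{tr}(DT^2)=0,\qquad\operatorname{tr}(DR)\ge0\quad(R\in\mathcal K).\tag{9}$$

(a) If $\delta_s(P\mathcal A)\le\delta$, then $P\ne0$ and $G^\top P^\top PG\in\mathcal K$. By (9), $\operatorname{tr}(PGDG^\top P^\top)\ge0$. This is impossible when $GDG^\top\prec0$, so Lemma B.1 with $z=0$ gives the claim.

(b) The case $m\ge N$ is trivial. Otherwise Theorem 3.1, followed by rescaling, produces $k^{-1/2}G'H^{1/2}$ for the minimizing $H$, with $k=\lceil C\epsilon^{-2}ns\rceil$.

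A matrix of rank at most $2s$ is a sum of two orthogonal matrices of rank at most $s$. Hence $\|H^{1/2}(x-x')\|\le2\|x-x'\|$ on $\mathcal S_s$. By the Sudakov–Fernique inequality, $\mathcal V=H^{1/2}\mathcal S_s$ has Gaussian width $w(\mathcal V)\le4\sqrt{ns}$. For a symmetric set $\mathcal V$, the deviation inequality of Liaw et al. (2017) states that
$$\sup_{v\in\mathcal V}\big|\|G'v\|-\sqrt k\|v\|\big|\le C\Big(w(\mathcal V)+t\sup_{v\in\mathcal V}\|v\|\Big)\tag{10}$$
with probability at least $1-2e^{-t^2}$. Taking $t=\sqrt{ns}$ proves (b).

(c) Work in the given eigenbasis. Testing on its elements shows that $R\in\mathcal K$ has $\lambda_iR_{ii}\in a[1-\delta,1+\delta]$ for all $i$. Conversely, every diagonal matrix with this property lies in $\mathcal K$. Since $\operatorname{tr}R^{1/2}\le\sum_i\sqrt{R_{ii}}$, deleting the off-diagonal entries does not increase $\varphi$. Minimizing each entry with $a=c^2$ gives the formula.

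By (3), some eigenvalue of $T$ is at most one, so $c^2(1-\delta)\le\lambda_{\max}$. Every eigenvalue of $T$ is at most $\max\{1,c\sqrt{(1-\delta)/\lambda_{\min}}\}$, which gives the bound on $\Lambda$. ∎

## D Proof of Theorem 4.3

In case (ii), rotate coordinates to make $\Sigma$ diagonal. The law of $G$ and the covering numbers of $\mathcal S_s$ are unchanged. The set $\mathcal S_s$ has an $\epsilon$-net of size at most $(9/\epsilon)^{(2n+1)s}=e^{o(N)}$ (Candès & Plan, 2011). Put $B=G/\sqrt N$, whose norm is bounded with high probability. Constants here may depend on the fixed parameters.

**Lemma D.1.** *If $D$ is diagonal with entries $D_i$ in a fixed compact subset of $(-\infty,1)$, then*
$$\lambda_{\max}(BDB^\top)\le z_0+o_P(1),\qquad z_0=\frac1N\Big(m+\sum_i\frac{D_i}{1-D_i}\Big).$$

*Proof.* The Gaussian case follows from Lemma B.1. For other entries we use a consequence of spectrum universality (Brailovskaya & van Handel, 2024, Section 2.2.1). Consider a symmetric matrix of size $O(N)$ whose entries on and above the diagonal are independent and, after centering, have sub-Gaussian norm $O(N^{-1/2})$. Its spectrum is within Hausdorff distance $o_P(1)$ of that of the Gaussian matrix with the same means and variances.

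Write $D=\Omega|D|$ with $\Omega$ a diagonal matrix of signs, and apply this to
$$\mathbf L_z=\begin{pmatrix}zI&B|D|^{1/2}\\|D|^{1/2}B^\top&\Omega\end{pmatrix}.$$
Its Schur complement is $zI-BDB^\top$. For $z\ge z_0+\epsilon$, the Gaussian case gives $\|\mathbf L_z^{-1}\|\le C_\epsilon$ with high probability. Universality gives the bound $2C_\epsilon$ in general. So $BDB^\top$ has no eigenvalue at distance less than $1/(2C_\epsilon)$ from $z$. A bounded number of such intervals covers all possible eigenvalues above $z_0+\epsilon$. ∎

**Lemma D.2.** *Let $T=\operatorname{diag}(t_i)$ have entries in a fixed compact subset of $(0,\infty)$, with $\|T-I\|_F^2\le m-c_0N$ for a fixed $c_0>0$. Put*
$$D=I-T^{-1},\qquad z=\frac{m+\operatorname{tr}(T-I)}N,\qquad S=zI-BDB^\top.$$
*With high probability $C^{-1}I\preceq S\preceq CI$. With $\beta=N^{-1}\operatorname{tr}S^{-2}$,*
$$\sup_{x\in\Sigma^{1/2}\mathcal S_s}\big|\|S^{-1}Bx\|^2-\beta\|Tx\|^2\big|=o_P(1).$$

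*Proof.* **Step 1: invertibility.** We use the function
$$\zeta(\theta)=\frac1N\Big(\frac m\theta+\sum_i\frac{D_i}{1-\theta D_i}\Big),$$
familiar from Silverstein & Choi (1995). Since $D_i/(1-D_i)=t_i-1$, we have $\zeta(1)=z$ and $\zeta'(1)\le-c_0$. Also $\zeta''$ is bounded near $1$. Lemma D.1, applied to $\theta_0D$ for a fixed $\theta_0$ slightly above $1$, gives
$$\lambda_{\max}(BDB^\top)\le\zeta(\theta_0)+o_P(1)\le z-C^{-1}$$
with high probability. The bounds on $S$ follow. From now on $\theta=N^{-1}\operatorname{tr}S^{-1}$. Both $\theta$ and $\beta$ are bounded above and away from zero.

**Step 2: small sets of columns.** Fix $K=o(N)$, and let $\nu\to0$ so slowly that $K\log(eN/K)=o(\nu^6N)$. For a set $E$ of at most $K$ columns, define
$$Q=(S+\mathrm i\nu I)^{-1},\qquad Q_E=(S+B_ED_EB_E^\top+\mathrm i\nu I)^{-1}.$$
The matrix $Q_E$ is independent of $B_E$ and has norm at most $1/\nu$.

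Let $M$ be one of the real symmetric matrices $\operatorname{Re}Q_E$, $\operatorname{Im}Q_E$ and $Q_E^*Q_E$. For a unit vector $v$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$\mathbf P\big(|v^\top B_E^\top MB_Ev-N^{-1}\operatorname{tr}M|>\nu\big)\le2e^{-\nu^6N/C}.$$
Take a union bound over $E$ and over a $1/4$-net of vectors $v$. Since $Q_E-Q$ has rank at most $K$, replacing $Q_E$ by $Q$ changes the normalized traces by $O(K/(\nu^2N))=o(1)$. Moreover $\|Q-S^{-1}\|=O(\nu)$. Thus, in operator norm and uniformly in $E$,
$$B_E^\top Q_EB_E=\theta I+o_P(1),\qquad B_E^\top Q_E^*Q_EB_E=\beta I+o_P(1).$$
The resolvent identity gives
$$Q_EB_E=QB_E(I-D_EB_E^\top Q_EB_E)=S^{-1}B_E(I-\theta D_E)+o_P(1).$$
Consequently,
$$B_E^\top S^{-1}B_E(I-\theta D_E)=\theta I+o_P(1),\tag{11}$$
$$(I-\theta D_E)B_E^\top S^{-2}B_E(I-\theta D_E)=\beta I+o_P(1).\tag{12}$$

**Step 3: $\theta\to1$.** For singletons, (11) shows that all $1-\theta D_i$ are bounded below by a positive constant. Put $a_i=\theta D_i/(1-\theta D_i)$. Expand $m=\operatorname{tr}(S^{-1}S)$ and $N\theta=\operatorname{tr}(S^{-2}S)$, and use (11) and (12). This gives
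$$\zeta(\theta)=\zeta(1)+o_P(1),\qquad\theta=\frac{\beta}{N\theta}\big(m-\|a\|^2\big)+o_P(1).$$
The second relation implies $\|a\|^2\le m$ with high probability. Direct subtraction gives
$$\zeta(\theta)-\zeta(1)=\frac{1-\theta}{N\theta}\Big(m-\sum_ia_i(t_i-1)\Big).$$
By Cauchy–Schwarz, the last factor is at least $m-\sqrt{m(m-c_0N)}\ge c_0N/2$. Hence $\theta=1+o_P(1)$.

**Step 4: low-rank matrices.** By (12), $\Psi=\beta^{-1/2}S^{-1}BT^{-1}$ preserves the squared norms of all $K$-sparse vectors up to a factor $1+o_P(1)$. Changing the signs of columns of $G$ preserves its law and leaves $S$ unchanged. So the law of $\Psi$ is invariant under column sign changes.

We use Theorem 3.1 of Krahmer & Ward (2011). Suppose that a matrix has distortion at most $\epsilon/4$ on $K$-sparse vectors, with $K\ge40\log(4\ell/\omega)$. After its column signs are randomized, it has distortion at most $\epsilon$ on any $\ell$ fixed vectors, with probability at least $1-\omega$.

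Apply this to the image under $T\Sigma^{1/2}$ of an $\epsilon$-net of $\mathcal S_s$, with $\omega=1/N$. The required $K$ is $o(N)$. All matrices involved have bounded norm, so the estimate extends from the net with error $O(\epsilon)$. As $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.3.* Fix $\delta$. The minimization over $c$ can be restricted to $c^2(1-\delta)\in[\lambda_-,\lambda_+]$, since moving $c$ toward this range increases no term. Hence the eigenvalues of $T$ stay in a fixed compact subset of $(0,\infty)$. Uniform convergence in $c$ gives $\Delta_{s,\delta}/N\to\gamma_\star(\delta)$.

Increasing $\delta$ at fixed $c$ strictly decreases every positive term of the integrand. So $\gamma_\star$ is nonincreasing, and strictly decreasing where positive. It vanishes for $\delta$ near one.

If $\delta<\delta_\star$, then $\gamma_\star(\delta)>\gamma$. Lemma D.1 and (3) give $\lambda_{\max}(BDB^\top)\le\gamma-\gamma_\star(\delta)+o_P(1)$. By (9), as in Theorem 4.1(a), with high probability no $P$ achieves $\delta$.

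If $\delta>\delta_\star$, then $\gamma_\star(\delta)<\gamma$ and Lemma D.2 applies. The matrix (6) is $(NS)^{-1}$. The eigenvalues of $T^2\Sigma$ lie in $c^2[1-\delta,1+\delta]$. Therefore $(c^2\beta N)^{-1/2}S^{-1}\mathbf A$ has RIP constant at most $\delta+o_P(1)$.

Finally, in case (i), Bernstein's inequality shows that the estimated variances are uniformly within $o_P(1)$ of the true ones. The integral in (5) is convex in $c$, and strictly convex where positive. If $\gamma_\star(\delta)>0$, it thus has a unique minimizer, to which both the true and the estimated $c$ converge. Estimation then changes $T$, $S$ and $S^{-1}$ by $o_P(1)$ in operator norm. ∎

## E Proof of Proposition 4.5

(a) Put $\kappa=(1+\delta)/(1-\delta)$. For $\kappa\le L$, the quantity $2\gamma_\star(\delta)$ is the squared distance from $(1,1)$ to the line $\sqrt L\,t_1=\sqrt\kappa\,t_2$. Thus
$$\gamma_\star(\delta)=\frac{(\sqrt L-\sqrt\kappa)^2}{2(L+\kappa)}.$$
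The hypothesis gives $\delta_\star<1/2$. Apply Theorem 4.3 with $s=2$ and the criterion $\delta_2<1/2$. Setting $\kappa=1$ and $L=4$ also gives the value $\Delta/N=1/10$ used in Section 2.

(b) **The limiting loss.** Write $y=(y_1,y_2)\in\mathbb R^N$ for the within-area and between-area entries of a matrix. By (10),
$$m^{-1}\|\mathbf Ay\|^2=L\|y_1\|^2+\|y_2\|^2+o_P(1)$$
uniformly on $\mathcal S_2$.

After orthonormalization the quadratic form is $y^\top\Pi y$, where $\Pi$ projects onto the row space of $\mathbf A$. Let $\pi_1,\pi_2$ be the averages of $\Pi_{ii}$ over the two groups of entries. The law of $\Pi$ is invariant under separate rotations of the groups, and these rotations preserve $\pi_1,\pi_2$. Concentration on the product of two spheres gives, for each unit vector $y$,
$$\mathbf P\big(\big|y^\top\Pi y-\pi_1\|y_1\|^2-\pi_2\|y_2\|^2\big|>\epsilon\big)\le Ce^{-N\epsilon^2/C}.$$
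A net of size $e^{O(n)}$ makes the approximation uniform on $\mathcal S_2$.

To identify $\pi_1,\pi_2$, let $g_i$ be column $i$ of $G$ and put $W_i=\mathbf A\mathbf A^\top-\lambda_ig_ig_i^\top$. Then $\Pi_{ii}=\lambda_iq_i/(1+\lambda_iq_i)$, where $q_i=g_i^\top W_i^{-1}g_i$. Since $\gamma<1$, all $\|W_i^{-1}\|$ are $O(1/N)$ with high probability. Concentration and eigenvalue interlacing give $q_i=\operatorname{tr}(\mathbf A\mathbf A^\top)^{-1}+o_P(1)$ uniformly in $i$. As $\operatorname{tr}\Pi=m$,
$$\pi_1\to\frac{L\theta}{1+L\theta},\qquad\pi_2\to\frac\theta{1+\theta},\qquad\text{where}\quad\frac{L\theta}{1+L\theta}+\frac\theta{1+\theta}=2\gamma.$$
The limit of $\pi_1/\pi_2$ exceeds $3$ exactly when $\theta<(L-3)/(2L)$. This is the stated condition on $\gamma$.

**The local minimum.** Write the ground truth factor as $(u,v)$, with one unit vector in each area. Up to a positive factor, each of the two losses is within $o_P(1)$, uniformly on balls of fixed radius, of
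$$f(x)=\kappa\|x_1x_1^\top-uu^\top\|_F^2+\kappa\|x_2x_2^\top-vv^\top\|_F^2+2\|x_1x_2^\top-uv^\top\|_F^2$$
for some fixed $\kappa>3$. Decompose $x_1=au+x_1'$ and $x_2=a'v+x_2'$ orthogonally. Then
$$f(x)\ge\psi(a,a')+2\kappa\big(a^2\|x_1'\|^2+a'^2\|x_2'\|^2\big),$$
$$\psi(a,a')=\kappa(a^2-1)^2+\kappa(a'^2-1)^2+2(aa'-1)^2,$$
with equality when $x_1'=x_2'=0$.

The point $a=-a'=\sqrt{(\kappa-1)/(\kappa+1)}$ is critical for $\psi$. The Hessian there has eigenvalues $8(\kappa-1)$ and $8\kappa(\kappa-3)/(\kappa+1)$, both positive. So the corresponding point $x_0$ is the center of a ball on which $f\ge f(x_0)>0$, and on whose boundary $f\ge f(x_0)+\epsilon_0$. The radius and $\epsilon_0>0$ do not depend on $n$.

With high probability, the actual loss therefore attains its minimum over this ball at an interior point, with positive value. That point is a spurious local minimum. ∎
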